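# Shapley Value Estimation Without Paying Dummies via Adaptive Witness Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A dummy player has Shapley value zero, yet the most query-efficient estimators can pay it a nonzero amount. This is true even of Sparse-Leverage SHAP, which is designed for games where all but $s$ of the $n$ players are dummies. Permutation sampling never pays a dummy, but it needs order $ns/\epsilon$ evaluations to reach relative error $\epsilon$. We determine, up to logarithmic factors, the cost of obeying the Null Player axiom on every run. If the coalitions are chosen in advance, the cost is $\widetilde\Theta(n\sqrt s/\epsilon)$. If they are chosen adaptively, it is $\widetilde\Theta(s/\epsilon)$, the same as without the axiom. Our adaptive estimator is also unbiased and exactly efficient, and its query bound holds on every run. It improves the $\widetilde O(s^2/\epsilon)$ guarantee of Sparse-Leverage SHAP by a factor of $s$, up to logarithms.

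## 1 Introduction

Shapley values are a standard way to divide a prediction among features, or a reward among data providers [Lundberg and Lee, 2017, Jia et al., 2019]. For a value function $v:2^{[n]}\to\mathbb R$, player $i$ receives

$$\phi_i=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\frac{v(S\cup\{i\})-v(S)}{\binom{n-1}{|S|}}.\tag{1}$$

This rule is justified by its axioms [Shapley, 1953]. One of them, Null Player, says that a *dummy*, who never changes the value of a coalition, receives nothing.

In practice (1) is estimated. Parada et al. [2026] observe that dummies make estimation cheaper: with at most $s$ non-dummies, their Sparse-Leverage SHAP needs only $\widetilde O(s^2/\epsilon)$ evaluations. They also note that its output need not be sparse. So the estimator exploits the dummies and may then pay them. Permutation sampling [Castro et al., 2009] never does this, but it can need order $s^2/\epsilon$ evaluations even when the non-dummies are known.

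We ask how many evaluations are needed by an estimator that *never* pays a dummy. We call such an estimator *dummy-proof*.

**Our Contributions.**

- We propose *Witness SHAP*, an adaptive estimator that is dummy-proof, efficient and unbiased on every game. It does not need to know $s$ (Theorem 3).
- Given a bound $s$, a refinement reaches relative error $\epsilon$ with $\widetilde O(s/\epsilon)$ evaluations in polynomial time (Theorem 4). This is optimal up to logarithms (Proposition 5).
- We show that non-adaptive dummy-proof estimation has complexity $\widetilde\Theta(n\sqrt s/\epsilon)$ (Theorems 7 and 8). Thus no post-processing of the samples can make a leverage-score method dummy-proof while keeping its guarantee.

| Estimator | Evaluations | Dummy-proof | Unbiased | Adaptive |
|---|---|---|---|---|
| Permutation sampling | $O(ns/\epsilon)$ | yes | yes | no |
| Leverage SHAP | $\widetilde O(n/\epsilon)$ | no | no | no |
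| Sparse-Leverage SHAP | $\widetilde O(s^2/\epsilon)$ | no | no | no |
| Theorem 7 | $\widetilde O(n\sqrt s/\epsilon)$ | yes | no | no |
| Theorem 4 | $\widetilde O(s/\epsilon)$ | yes | yes | yes |

To our knowledge, both rates are new for dummy-proof estimators even when $s=n$. In that case they separate $n^{3/2}/\epsilon$ from $n/\epsilon$.

**Related Work. Shapley value estimation.** Near-linear dependence on $n$ comes from reusing each evaluation for all players [Covert and Lee, 2021, Musco and Witter, 2025, Chen et al., 2025, Li et al., 2026]. Several of these estimators are unbiased, but the reuse passes sampling noise to dummies. Zhou et al. [2023] relax the Null Player axiom so that it holds approximately and with high probability. Uribarri and Matakos [2026] compare estimators on the exact property and record it only for antithetic sampling. Rundel et al. [2026] choose coalitions adaptively through a Bayesian surrogate, which introduces bias.

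**Query algorithms.** Finding relevant variables by binary search, and charging the cost to the variables found, is classical [Blum et al., 1995, Blais, 2009]. Our telescoping sum is a form of multilevel Monte Carlo [Giles, 2008]. Assigning an edge to one endpoint by comparing local scores is familiar from graph algorithms [Chiba and Nishizeki, 1985]. Counting hypercube edges inside a query set appears in lower bounds for junta testing [Servedio et al., 2015]. Our main new tools are Lemmas 2 and 6.

## 2 Preliminaries

Assume $n\ge2$ and $v(\emptyset)=0$. Put $\Delta=v([n])$ and $L=\lceil\log_2n\rceil$. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$, and let $x_S$ be $x$ with the coordinates outside $S$ set to zero. The expectation $\mathbb E_k$ is over a uniform $k$-subset $S$. Under $\mathbb E_{(p)}$, each player joins $S$ independently with probability $p$. The letters $C,c$ denote positive universal constants.

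**The regression view of Shapley values.** Let $\mathbf Z,\mathbf y$ be the Kernel SHAP design and response. Let $r(S)=v(S)-\phi(S)$ be the residual game, and put $c_k=n/(k(n-k))$. The scaled optimal regression loss is

$$\mathcal R:=n\|\mathbf Z\phi-\mathbf y\|_2^2=\sum_{k=1}^{n-1}c_k\,\mathbb E_k[r^2]=\int_0^1\frac{\mathbb E_{(p)}[r^2]}{p(1-p)}\,dp.\tag{2}$$

An estimate is *efficient* if $\mathbf 1^\top\widehat\phi=\Delta$. For such estimates, the guarantee $\|\mathbf Z\widehat\phi-\mathbf y\|_2^2\le(1+\epsilon)\|\mathbf Z\phi-\mathbf y\|_2^2$ of Musco and Witter [2025] and Parada et al. [2026] is equivalent to

$$\|\widehat\phi-\phi\|_2^2\le\epsilon\mathcal R.\tag{3}$$

We also use the unbiased form of the regression solution [Covert and Lee, 2021, Chen et al., 2025]. If $k$ is uniform on $[n-1]$ and $S$ is a uniform $k$-subset, then

$$Y=\tfrac\Delta n\mathbf 1+(n-1)c_k\big(v(S)-\tfrac kn\Delta\big)\big(\mathbf 1_S-\tfrac kn\mathbf 1\big)\quad\text{satisfies}\quad\mathbb EY=\phi.\tag{4}$$

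**Sparse influence model.** Let $T$ be the set of non-dummies. Both $v(S)$ and $r(S)$ depend only on $S\cap T$. An estimator is *$(s,\epsilon)$-accurate* if (3) holds with probability at least $3/4$ whenever $|T|\le s$. Throughout, $1\le s\le n$ and $0<\epsilon<1$.

**Witnesses.** An estimator is *dummy-proof* if, on every game, sparse or not, its output is supported on $T$ with probability one. It is *non-adaptive* if its queries depend only on its own randomness. A *witness* for player $i$ is a pair $S,\,S\cup\{i\}$ with different values.

## 3 Sample-Efficient Witness SHAP

The algorithm maintains a set $J\subseteq T$ of witnessed players. These players can safely be paid using (4). The difficulty lies with the others. Paying them zero introduces bias, while paying them by (4) may reward a dummy.

### 3.1 Witness SHAP Algorithm

Fix $J\subseteq T$. For a permutation $\pi$ and an integer $k$, let $S_k$ be the set of the first $k$ players, with $S_k=\emptyset$ for $k\le0$ and $S_k=[n]$ for $k\ge n$. An interval $H=(k,k+b]$ has *endpoints* $S_k$ and $S_{k+b}$. Its block and increment are

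$$B(H)=S_{k+b}\setminus S_k,\qquad\delta(H)=v(S_{k+b})-v(S_k).$$

All interval lengths will be powers of two. Call $H$ *clean* if $B(H)\cap J=\emptyset$, and *live* if it is clean and $\delta(H)\ne0$.

A live interval has a *pivot* $w(H)$, found by binary search. Move to the left half if it is live, and otherwise to the right half, until one player remains. This search produces a witness for $w(H)\notin J$. If $H$ is not clean, let $w(H)$ be the first member of $J$ in its block. Set $F(H)=\delta(H)e_{w(H)}$ if $H$ is live, and $F(H)=0$ otherwise.

Given a label $\sigma\in\{\text{left},\text{right}\}$, the *sibling* $H'$ is $H+b$ for the label left and $H-b$ for the label right. Define the *transfer*

$$G(H,\sigma)=\delta(H)\big(e_{w(H)}-e_{w(H')}\big)$$

if $H$ is live and one of the following holds:

- $H'$ is not clean;
- $\sigma=\text{right}$ and $H'$ is live.

Otherwise set $G(H,\sigma)=0$. A transfer sums to zero and involves only witnessed players.

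**Proposition 1 (Transfer representation).** *Let $\pi$ be uniform, let $u$ be uniform on $\{0,\dots,2^L-1\}$, and put $F_0=F((u-2^L,u])+F((u,u+2^L])$. With $b$ ranging over $1,2,4,\dots,2^{L-1}$,*

$$\phi_{J^c}=\mathbb EF_0+\sum_{b,\sigma}\frac1{2b}\sum_{|H|=b}\mathbb E\,G(H,\sigma)_{J^c}.$$

The proof is in Appendix A. Sampling one transfer per scale gives too much variance near coalitions where $v$ changes rapidly. We take more samples there, and pay for them by discovering new players.

A *test* at a coalition $S$ is a pair $(P,Q)$, where $P\in\{S,[n]\setminus S\}$ and $Q\le|P|$ is a power of two. A *trial* draws $j$ uniformly from $[Q]$ and then a uniform $j$-subset $A\subseteq P$. The trial *flips* if $v(S\triangle(A\setminus J))\ne v(S)$. Define

$$\kappa_\gamma(S)=\max\Big(\{1\}\cup\big\{|P|/Q:\ \text{a trial of }(P,Q)\text{ flips with probability}\ge\gamma\big\}\Big)\in[1,n].$$

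We use two subroutines, with $N=\lceil C\log n\rceil$.

- **Score$(S)$** runs $N$ trials of each test. It returns $\kappa_{0.2}(S)$ computed from the empirical flip frequencies.
- **Explore$(S)$** starts with $J'=J$ and works in passes. A pass runs $N$ trials of each test, with $J'$ in place of $J$. If some trial flips, binary search finds one witnessed player outside $J'$. That player joins $J'$ and a new pass starts. If no trial flips, Explore returns the number $K$ of passes made.

> **Algorithm 1** Witness SHAP
>
> **Require:** number of players $n$, value oracle $v$, number of rounds $m$
>
> Set $J=\emptyset$. For $t=1,\dots,m$, with fresh randomness:
>
> 1. Draw $Y$ as in (4) and $F_0$ as in Proposition 1.
> 2. Draw $k$ uniformly from $\{-n+1,\dots,2n\}$ and draw $S$ with the law of $S_k$. Set $K=\text{Explore}(S)$ and $D=0$.
> 3. For each $b$, each $\sigma$ and each $H\in\{(k,k+b],\,(k-b,k]\}$, repeat $K$ times independently:
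>    - Draw $\pi$ conditioned on $S_k=S$, and compute $G=G(H,\sigma)$.
>    - If $G\ne0$, run Score afresh at both endpoints of $H$. The higher-scoring endpoint *owns* $H$, with ties going to the smaller coalition.
>    - If $S$ owns $H$, add $\frac{3n}{2bK}G$ to $D$.
> 4. Set $X^\circ=Y_J+F_0+D_{J^c}$. If $J=\emptyset$, set $X_t=X^\circ$. Otherwise set $X_t=X^\circ+\frac{\Delta-\mathbf 1^\top X^\circ}{|J|}\mathbf 1_J$.
> 5. Add to $J$ the players found by Explore and the pivots of all live intervals examined.
>
> **Return** $\widehat\phi=\frac1m\sum_tX_t$.

### 3.2 Noise Stability and Single-Run Accuracy

The analysis rests on the fact that two nearby coalitions with different values are rarely both stable under the tests.

**Lemma 2 (Stable neighbors rarely disagree).** *Fix $J$, $S$ and $P\in\{S,[n]\setminus S\}$. Let $B$ be a uniform $b$-subset of $P$, where $1\le b\le|P|$, and let $S'=S\triangle B$. Then*

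$$\mathbb E\left[\frac{\mathbb 1\{B\cap J=\emptyset,\ v(S')\ne v(S)\}}{\max\{\kappa_{0.3}(S),\kappa_{0.3}(S')\}}\right]\le180(L+1)\frac b{|P|}.$$

The proof is in Appendix A. The ownership rule makes the number of repetitions $K$ at least a constant fraction of this denominator, with high probability. Each repetition beyond the first is matched by a newly witnessed player, and there are at most $s$ of those in the whole run.

**Theorem 3 (Single-run guarantee).** *On every game, Algorithm 1 is dummy-proof, efficient and unbiased. If $|T|\le s$, every run makes $O(m\log^2n+s\log^3n)$ evaluations, and*

$$\mathbb E\|\widehat\phi-\phi\|_2^2\le C\,\frac{s\log^3n}{m}\big(\mathcal R+\|\phi\|_2^2\big).$$

The proof is in Appendix B.

### 3.3 Residual Refinement and Main Guarantee

Subtracting a dummy-proof estimate from $v$, as an additive game, creates no new non-dummies. We can therefore rerun Algorithm 1 on the difference. This removes the term $\|\phi\|_2^2$.

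**Theorem 4.** *Given $s$ and $\epsilon$, there is a polynomial-time estimator that is dummy-proof, efficient and unbiased on every game. If $|T|\le s$, it satisfies $\mathbb E\|\widehat\phi-\phi\|_2^2\le\epsilon\mathcal R$, and on every run its number of evaluations is*

$$O\Big(\frac s\epsilon\log^5n+s\log^6n\Big).$$

The proof is in Appendix C. By Markov's inequality, running it with $\epsilon/4$ gives an $(s,\epsilon)$-accurate estimator. A standard testing argument, included in Appendix E, shows that the rate is optimal up to logarithms.

**Proposition 5.** *Let $\epsilon\le c$ and $C\log(1/\epsilon)\le s\le n$. Every $(s,\epsilon)$-accurate estimator makes $\Omega(s/\epsilon)$ evaluations in the worst case.*

## 4 Non-Adaptive Dummy-Proof Estimation

Without adaptivity, witnesses must be found by chance. Let $\iota_i$ be the probability that player $i$ has a nonzero marginal contribution in a uniform permutation. The next lemma bounds the Shapley mass of players whose witnesses are rare.

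**Lemma 6 (Rare witnesses carry little mass).** *For every $U\subseteq[n]$, every unit vector $h$ supported on $U$, and every $t\ge1$,*

$$\langle h,\phi\rangle^2\le\Big(4t\sum_i|h_i|\iota_i+5e^{-t^2/2}\Big)\big(\mathcal R+\|\phi_U\|_2^2\big).$$

Roughly, all players with $\iota_i\ll\epsilon/\sqrt s$ can be ignored at once. Bounding each coordinate separately would only permit the threshold $\epsilon/s$.

> **Algorithm 2** Non-Adaptive Witness SHAP
>
> **Require:** number of players $n$, value oracle $v$, sparsity $s$, accuracy $\epsilon$
>
> 1. Run Leverage SHAP with accuracy $\epsilon/4$ and failure probability $0.1$, obtaining $\widetilde\phi$.
> 2. Independently for each player, sample $q=\Theta\big(\sqrt{s\log(2s/\epsilon)}/\epsilon\big)$ marginal contributions from uniform permutations. Also evaluate all prefixes of one permutation.
> 3. Let $W$ be the set of players witnessed in Step 2.
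>
> **Return** the Euclidean projection of $\widetilde\phi$ onto $\{x:\operatorname{supp}x\subseteq W,\ \mathbf 1^\top x=\Delta\}$.

**Theorem 7.** *Algorithm 2 is non-adaptive, dummy-proof, efficient and $(s,\epsilon)$-accurate. It makes $O\big(n\log n+\frac n\epsilon\sqrt{s\log(2s/\epsilon)}\big)$ evaluations.*

**Theorem 8.** *Let $\epsilon\le c$ and $C\log(1/\epsilon)\le s\le n$. Every non-adaptive, dummy-proof, $(s,\epsilon)$-accurate estimator has worst-case query count*

$$\Omega\left(\frac{n\sqrt s}{\epsilon\log(n/\epsilon)}\right).$$

The proofs are in Appendices D and E. Theorem 8 allows the estimator to be biased, nonlinear and inefficient.

## 5 Conclusion

The cost of the Null Player axiom depends on adaptivity. With coalitions fixed in advance, it is $\widetilde\Theta(n\sqrt s/\epsilon)$, so the ambient dimension returns even for very sparse games. With adaptive queries, it is $\widetilde\Theta(s/\epsilon)$, and unbiasedness and efficiency can be kept as well.

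**Limitations and Future Directions.** Our results are theoretical, and we report no experiments. The logarithmic factors in Theorem 4 are large. The algorithms compare values for equality, so they assume a deterministic oracle and exact dummies. Theorem 8 concerns estimators that obey the axiom with probability one on all games. Reducing the logarithms and treating approximate dummies remain open.

## A Proofs of Proposition 1 and Lemma 2

*Proof of Proposition 1.* Let an interval $I$ have left and right halves $I^-$ and $I^+$. We claim that

$$F(I^-)+F(I^+)-F(I)=\big[G(I^-,\text{left})+G(I^+,\text{right})\big]_{J^c}.$$

There are three cases.

- If $I$ is not clean, then $F(I)=0$. A live half has a sibling that is not clean, so its transfer restricted to $J^c$ equals its $F$.
- If $I$ is clean and at most one half is live, both sides vanish.
- If both halves are live, then $F(I)=(\delta(I^-)+\delta(I^+))e_{w(I^-)}$. Both sides equal $\delta(I^+)(e_{w(I^+)}-e_{w(I^-)})$.

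Sum this identity over the dyadic trees of the two intervals in $F_0$, which together cover $(0,n]$. The sum of $F$ over the leaves is the vector of marginal contributions restricted to $J^c$, and its mean is $\phi_{J^c}$. A fixed interval of length $b$ that meets $(0,n]$ occurs with each label with probability $1/(2b)$ over $u$. All other intervals have zero transfer. ∎

For Lemma 2 we need a standard fact. If $A$ is a uniform $j$-subset of an $M$-set and $B$ is a uniform $b$-subset of $A$, then

$$\operatorname{Var}\big(\mathbb E[f(A)\mid B]\big)\le\tfrac bj\operatorname{Var}f(A).\tag{5}$$

To see this, let $\partial_j$ map functions on $j$-sets to functions on $(j-1)$-sets by summing over supersets. Then $\partial_{j+1}\partial_{j+1}^*=\partial_j^*\partial_j+(M-2j)I$. By induction, $\partial_j$ has squared norm $(j-1)(M-j)$ on mean-zero functions. On constants it has squared norm $j(M-j+1)$. Deleting one random element therefore multiplies the variance by at most $(j-1)/j$, and iterating gives (5).

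*Proof of Lemma 2.* Write $M=|P|$ and fix $\Lambda\ge1$. Call $B$ *bad* if $B\cap J=\emptyset$, $v(S')\ne v(S)$, and both $\kappa_{0.3}(S)$ and $\kappa_{0.3}(S')$ are at most $\Lambda$. We show that

$$\mathbb P(B\text{ is bad})\le90\Lambda b/M.\tag{6}$$

We may assume that $\Lambda b/M\le1/90$ and $\kappa_{0.3}(S)\le\Lambda$. Choose a power of two $Q\in(M/(8\Lambda),M/(4\Lambda)]$. Then $b/Q<0.1$ and $(M-b)/Q>\Lambda$.

Let $f(A)=\mathbb 1\{v(S\triangle(A\setminus J))=v(S)\}$. With $A_j$ a uniform $j$-subset of $P\setminus B$, define

$$h(B)=\frac1Q\sum_{j=1}^Q\mathbb E[f(B\cup A_j)\mid B].$$

Since $M/Q>\Lambda$, the test $(P,Q)$ at $S$ flips with probability below $0.3$. Averaging over $B$ only shifts the range of set sizes from $[1,Q]$ to $[b+1,b+Q]$. Hence $\mathbb Eh\ge0.7-b/Q\ge0.6$. By (5), the standard deviation of $h$ is at most $\frac1Q\sum_j\frac12\sqrt{b/j}\le\sqrt{b/Q}$.

Suppose $B$ is bad. Then $S\triangle((B\cup A_j)\setminus J)=S'\triangle(A_j\setminus J)$, so $f(B\cup A_j)=1$ forces a flip of the test $(P\setminus B,Q)$ at $S'$. Since $(M-b)/Q>\kappa_{0.3}(S')$, this gives $h(B)<0.3$. Chebyshev's inequality bounds the probability of a bad $B$ by $b/(0.09Q)$, which proves (6).

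Finally, $1/\kappa\le\sum_{\Lambda=1,2,4,\dots,2^L}(2/\Lambda)\mathbb 1\{\kappa\le\Lambda\}$ for $\kappa\in[1,n]$. Applying (6) to each term proves the lemma. ∎

## B Proof of Theorem 3

If $T$ is empty, every term is zero. Otherwise we may take $s=|T|$. Put $\mathcal V=\mathcal R+\|\phi\|_2^2$. We analyze one round conditional on the past, so that $J$ is fixed.

### B.1 Axioms, mean and cost

Every $X_t$ is supported on witnessed players, so the estimator is dummy-proof. If $J\ne\emptyset$, Step 4 enforces efficiency. If $J=\emptyset$, all intervals are clean, so $\mathbf 1^\top F_0=\Delta$, while always $\mathbf 1^\top D=0$.

Given $(k,S)$, the samples in Step 3 are independent of $K$. Every interval of length $b<n$ that meets $(0,n]$ has both end positions in the range of $k$. It is therefore sampled from each end with probability $1/(3n)$. Given $\pi$, the ownership probabilities of the two ends sum to one. Thus

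$$\mathbb ED=\sum_{b,\sigma}\frac1{2b}\sum_{|H|=b}\mathbb E\,G(H,\sigma).$$

By Proposition 1 and (4), $\mathbb EX^\circ=\phi$. The correction in Step 4 then has mean zero, so $\mathbb EX_t=\phi$.

Suppose the round adds $d$ players to $J$. Then $K\le d+1$, and Explore costs $O(KL^2)$ evaluations. Each of the $4LK$ samples costs $O(1)$ if $H$ is not live. It costs $O(L^2)$ if $H$ is live, and in that case $d\ge1$. The round therefore costs $O(L^2+dL^3)$. The values of $d$ sum to at most $s$ over all rounds, which gives the query bound.

### B.2 Two weighted moment bounds

For a uniform $j$-subset $A$ of an $M$-set, the variance formula for sampling without replacement gives

$$\operatorname{Var}x(A)\le\frac{\min(j,M-j)}M\|x\|_2^2.\tag{7}$$

For $0<|S|<n$, define

$$\tau(S)=\frac{|S\cap T|}{|S|}+\frac{|T\setminus S|}{n-|S|}.$$

**Lemma 9.** *With $\bar\phi=\phi-\frac\Delta n\mathbf 1$,*

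$$n\sum_kc_k\mathbb E_k[r^2\tau]\le CsL\mathcal R,\qquad n\sum_kc_k\mathbb E_k[\bar\phi(S)^2\tau]\le CsL\|\phi\|_2^2.$$

*Proof.* By complementation, it suffices to treat the first summand of $\tau$. Note that $c_k/\binom nk=\mathrm{Beta}(k,n-k)$ and $\sum_kc_k=O(L)$.

Fix $A\subset T$ with $0<a=|A|<s$, and sum over the sets $S$ with $S\cap T=A$, writing $k=|S|$. The beta integral gives $\sum_S\mathrm{Beta}(k,n-k)=\mathrm{Beta}(a,s-a)$. Since $r(\emptyset)=r(T)=0$, the first claim reduces to

$$\sum_S\frac{na}k\,\mathrm{Beta}(k,n-k)\le CsL\,\mathrm{Beta}(a,s-a).$$

For $a\ge2$, use $\frac nk\mathrm{Beta}(k,n-k)\le\mathrm{Beta}(k-1,n-k)$. The left side is then at most $a\,\mathrm{Beta}(a-1,s-a)\le2s\,\mathrm{Beta}(a,s-a)$. For $a=1$, a uniform $k$-set contains $A$ with probability $k/n$. The left side is then at most $\sum_kc_k$, while $\mathrm{Beta}(1,s-1)=1/(s-1)$.

For the second claim, condition on $i\in S$. The conditional mean of $\bar\phi(S)$ is $\bar\phi_i\frac{n-k}{n-1}$. By (7),

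$$n\,\mathbb E_k\Big[\bar\phi(S)^2\frac{|S\cap T|}k\Big]=\sum_{i\in T}\mathbb E_k[\bar\phi(S)^2\mid i\in S]\le\Big(1+s\frac{\min(k,n-k)}{n-1}\Big)\|\phi\|_2^2.$$

Multiply by $c_k$ and sum, using $c_k\min(k,n-k)\le2$. ∎

We have $\|(\mathbf 1_S-\frac kn\mathbf 1)_T\|_2^2\le\tau(S)/c_k$ and $v(S)-\frac kn\Delta=r(S)+\bar\phi(S)$. Also $\Delta^2/n\le\|\phi\|_2^2$. Lemma 9 therefore gives

$$\mathbb E\|Y_J\|_2^2\le CsL\mathcal V.\tag{8}$$

Next, $\|F_0\|_2^2\le v(S_u)^2+(\Delta-v(S_u))^2\le4r(S_u)^2+4s\|\phi\|_2^2$. Each value of $u$ has probability at most $1/n$, and $c_k\ge1/n$. Hence

$$\mathbb E\|F_0\|_2^2\le Cs\mathcal V.\tag{9}$$

### B.3 The second moment of the transfers

We prove that

$$\mathbb E\|D\|_2^2\le CsL^3\mathcal V.\tag{10}$$

*Step 1: the owner has enough repetitions.* There are $O(L)$ tests at a coalition. By Hoeffding's inequality, Score$(S)$ lies in $[\kappa_{0.3}(S),\kappa_{0.1}(S)]$ with probability at least $1-1/n$.

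Also $K\ge\kappa_{0.1}(S)/20$ with probability at least $1-1/n$. This is trivial unless $\kappa_{0.1}(S)>20$, so take a test $(P,Q)$ attaining $\kappa_{0.1}(S)$. While $|J'\setminus J|\le|P|/(20Q)$, the set $A$ in a trial meets $J'\setminus J$ with probability at most $0.05$. The trial thus still flips with probability at least $0.05$. Each such pass fails to flip with probability at most $e^{-N/20}\le n^{-2}$, and there are at most $n$ such passes.

Let $\kappa(H)$ be the larger value of $\kappa_{0.3}$ at the endpoints of $H$. Let $\mathsf o$ indicate that $S$ owns $H$. If Explore and both scores obey the bounds above and $\mathsf o=1$, then $20K\ge\kappa_{0.1}(S)\ge\text{Score}(S)\ge\kappa(H)$. Therefore

$$\mathbb E[\mathsf o/K\mid k,\pi]\le\frac{20}{\kappa(H)}+\frac3n\le\frac{23}{\kappa(H)}.\tag{11}$$

*Step 2: the conditional mean is spread out.* Define $\theta_b(k)=b/\max\{b,\min(k,n-k)\}$. Its values at the two ends of $H$ differ by a factor of at most $2$. Let $\theta(H)$ be the smaller one. For $0<k<n$ we have $\theta_b(k)\le bc_k$.

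A coordinate $G_i$ can be nonzero only if player $i$ has its position in $(k-2b,k+2b]$. Given $(k,S)$, this has probability at most $2\theta_b(k)$. Cauchy–Schwarz in each coordinate gives

$$\big\|\mathbb E[\mathsf o\,G\mid k,S]\big\|_2^2\le4\theta(H)\,\mathbb E\big[\|G\|_2^2\mid k,S\big].\tag{12}$$

*Step 3: mean plus variance.* Given $(k,S,K)$, all samples in Step 3 of the algorithm are independent. Bound the conditional variance of $D$ by (11). Bound its squared conditional mean by (12) and Cauchy–Schwarz over the $4L$ sample types. With $\gamma(H)=L\theta(H)+1/\kappa(H)\le2L$, we obtain

$$\mathbb E\|D\|_2^2\le C\sum_{b,\sigma}\frac n{b^2}\sum_{|H|=b}\mathbb E\big[\gamma(H)\|G(H,\sigma)\|_2^2\big].\tag{13}$$

It suffices to bound each of the $2L$ pairs $(b,\sigma)$ by $CsL^2\mathcal V$. Let $S^0\subseteq S^1$ be the endpoints of $H$, and let $\mathcal E$ be the event that $B(H')$ meets $T$. A nonzero transfer has $w(H')\in T$, so

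$$\|G\|_2^2\le6\big(\phi(B(H))^2+r(S^0)^2+r(S^1)^2\big)\,\mathbb 1\{H\text{ live}\}\,\mathbb 1_{\mathcal E}.$$

*Step 4: the additive term.* Given $B(H)$, each other player lies in $B(H')$ with probability at most $\min(1,\frac b{n-b})\le\frac{2b}n$. By (7) and $\Delta^2\le s\|\phi\|_2^2$,

$$\mathbb E\big[\phi(B(H))^2\mathbb 1_{\mathcal E}\big]\le\min\Big(1,\frac{2sb}n\Big)\Big(\frac bn+\frac{sb^2}{n^2}\Big)\|\phi\|_2^2\le\frac{3sb^2}{n^2}\|\phi\|_2^2.$$

At most $2n$ intervals meet $(0,n]$. This term therefore contributes $O(sL\|\phi\|_2^2)$ for each pair $(b,\sigma)$.

*Step 5: the residual terms.* Let $H=(k,k+b]$. The term $r(S^0)^2$ vanishes unless $0<k<n$. Condition on $S^0$ and $S^1$, which determine $\gamma(H)$ and whether $H$ is live.

If $H'$ precedes $H$, then $\mathbb P(\mathcal E)\le b|S^0\cap T|/k$. If $H'$ follows $H$ and its block is nonempty, then

$$\mathbb P(\mathcal E)\le|T\setminus S^0|\min\Big(1,\frac b{n-k-b}\Big)\le\frac{2b\,|T\setminus S^0|}{n-k}.$$

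In every case $\mathbb P(\mathcal E)\le2b\,\tau(S^0)$.

Now average over $S^1$. Lemma 2, with $P=[n]\setminus S^0$ and subset size $\min(b,n-k)$, gives

$$\mathbb E\big[\gamma(H)\mathbb 1\{H\text{ live}\}\mid S^0\big]\le CLbc_k.$$

The contribution of $r(S^0)^2$ for each pair $(b,\sigma)$ is thus at most $CLn\sum_kc_k\mathbb E_k[r^2\tau]$. By Lemma 9 this is $O(sL^2\mathcal R)$. The term $r(S^1)^2$ is handled in the same way after reversing the permutation, using Lemma 2 with $P=S^1$. This proves (10).

### B.4 Completing the proof

By (8)–(10), $\mathbb E\|X^\circ-\phi\|_2^2\le\mathbb E\|X^\circ\|_2^2\le CsL^3\mathcal V$.

For $J\ne\emptyset$, the efficiency correction has second moment $\operatorname{Var}(\mathbf 1^\top X^\circ)/|J|$. Transfers sum to zero, so $\mathbf 1^\top D_{J^c}=-\mathbf 1^\top D_J$. Also $F_0$ has at most two nonzero entries. Hence

$$\frac{(\mathbf 1^\top X^\circ)^2}{|J|}\le3\big(\|Y_J\|_2^2+2\|F_0\|_2^2+\|D_J\|_2^2\big).$$

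It follows that $\mathbb E\|X_t-\phi\|_2^2\le CsL^3\mathcal V$ for every $J$. The vectors $X_t-\phi$ are martingale differences, so averaging divides this bound by $m$. ∎

## C Proof of Theorem 4

*Step 1: a crude dummy-proof estimate.* Lossless expanders give a $0/1$ matrix $\Gamma$ with $O(s\log n)$ rows such that

$$\|h_A\|_1\le\tfrac12\|h_{A^c}\|_1+2\|\Gamma h\|_1\quad\text{for all }h\in\mathbb R^n\text{ and }|A|\le s\tag{14}$$

[Foucart and Rauhut, 2013, Chapter 13]. This matrix depends only on $n$ and $s$, and we fix it in advance. The running time excludes this one-time choice.

Permute the columns of $\Gamma$ uniformly and evaluate $v$ on its rows, obtaining $z=\Gamma\phi+e$. Each row is a uniform coalition of its size, so (2) gives $\mathbb Ee_j^2\le n\mathcal R$.

Let $x$ minimize $\|x\|_1+4\|\Gamma x-z\|_1$, which is a linear program, and put $h=x-\phi$. Comparing $x$ with $\phi$ gives

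$$\|h_{T^c}\|_1-\|h_T\|_1+4\|\Gamma h\|_1\le8\|e\|_1.$$

If $|T|\le s$, then (14) yields $\frac12\|h_{T^c}\|_1+2\|\Gamma h\|_1\le8\|e\|_1$, and so $\|h\|_1\le24\|e\|_1$.

Let $\widehat T$ index the $s$ largest entries of $|x|$. Set $\psi^0_i=v(\{i\})$ for $i\in\widehat T$, and $\psi^0_i=0$ otherwise. On every game, $\psi^0$ is supported on $T$.

The squared error on $\widehat T$ is at most $\sum_ir(\{i\})^2\le n\mathcal R$. If $i\in T\setminus\widehat T$, there is some $j\in\widehat T\setminus T$, and then $|\phi_i|\le|h_i|+|x_j|\le\|h\|_1$. Therefore $\mathbb E\|\psi^0-\phi\|_2^2\le n^C\mathcal R$.

*Step 2: refinement.* Given $\psi^j$ supported on $T$, run Algorithm 1 on the game $S\mapsto v(S)-\psi^j(S)$. Add its output to $\psi^j$ to obtain $\psi^{j+1}$. This game has all its non-dummies in $T$. Its residual is $r$ and its Shapley vector is $\phi-\psi^j$. Hence $\psi^{j+1}$ is dummy-proof, efficient and unbiased.

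With $m=\lceil CsL^3/\eta\rceil$ rounds, Theorem 3 gives

$$\mathbb E\|\psi^{j+1}-\phi\|_2^2\le\eta\big(\mathcal R+\mathbb E\|\psi^j-\phi\|_2^2\big).$$

After $O(L)$ steps with $\eta=1/2$, the error is at most $2\mathcal R$. One further step with $\eta=\epsilon/3$ brings it to at most $\epsilon\mathcal R$. The total cost is $O(sL^6+sL^5/\epsilon)$. ∎

## D Proofs of Lemma 6 and Theorem 7

*Proof of Lemma 6.* Draw $p$ uniformly from $(0,1)$ and then draw $S$ as under $\mathbb E_{(p)}$. Put $\varsigma=\sqrt{p(1-p)}$ and $\xi=(\mathbf 1_S-p\mathbf 1)/\varsigma$, so that $\mathbb E_{(p)}[\xi\xi^\top]=I$.

By Owen's formula [1972], the Shapley vector of any game $f$ is $\mathbb E[f(S)\xi/\varsigma]$. For $f=r$ this is zero. Set $y=r(S)/\varsigma+\langle\phi_U,\xi\rangle$ and $\ell=\langle h,\xi\rangle$. Then

$$\mathbb Ey^2=\mathcal R+\|\phi_U\|_2^2,\qquad\mathbb E[y\ell]=\langle h,\phi\rangle.\tag{15}$$

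Form a graph on coalitions by joining $S$ to $S\triangle\{i\}$ whenever $i\in U$ and the two values of $v$ agree. Let $\mathcal C$ be the component of $S$. Since

$$\varsigma y=v(S)-\phi(S\setminus U)-p\,\phi(U),$$

the variable $y$ is a function of $(p,\mathcal C)$. With $g=\mathbb E[\ell\mid p,\mathcal C]$, it follows that $\langle h,\phi\rangle^2\le\mathbb Ey^2\,\mathbb Eg^2$. It remains to bound $\mathbb Eg^2$.

Fix $p$. The two ends of an edge in direction $i$ lie in one component, and their probability-weighted values of $\xi_i$ cancel. Hence

$$g=\mathbb E\Big[\sum_ih_i\xi_i\,\mathbb 1\{v(S)\ne v(S\triangle\{i\})\}\,\Big|\,p,\mathcal C\Big].$$

The $i$th indicator is independent of $\xi_i$. Its mean $\iota_i(p)$ integrates to $\iota_i$. As $\mathbb E_{(p)}|\xi_i|=2\varsigma$, we get $\mathbb E_{(p)}|g|\le2\varsigma\sum_i|h_i|\iota_i(p)$. Moreover,

$$\mathbb E_{(p)}g^2=\mathbb E_{(p)}[g\ell]\le\frac t\varsigma\mathbb E_{(p)}|g|+\tfrac12\mathbb E_{(p)}g^2+\tfrac12\mathbb E_{(p)}\big[\ell^2\mathbb 1\{\varsigma|\ell|>t\}\big].$$

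Hoeffding's inequality gives $\mathbb P(\varsigma|\ell|>a)\le2e^{-2a^2}$. Integrating this tail, and using $\mathbb E_{(p)}\ell^2=1$, bounds the last expectation by $\min(1,2e^{-t^2}/\varsigma^2)\le\sqrt2e^{-t^2/2}/\varsigma$. Thus

$$\mathbb E_{(p)}g^2\le4t\sum_i|h_i|\iota_i(p)+\sqrt2\,e^{-t^2/2}/\varsigma.$$

Integrate over $p$, using $\int_0^1dp/\varsigma=\pi$. ∎

*Proof of Theorem 7.* Leverage SHAP is non-adaptive. With $O(n\log n+n/\epsilon)$ evaluations it achieves $\|\widetilde\phi-\phi\|_2^2\le\epsilon\mathcal R/4$ with probability $0.9$ [Musco and Witter, 2025]. Their bound on the expected sample size becomes a fixed budget by Markov's inequality.

If $W=\emptyset$, the evaluated permutation shows that $\Delta=0$. So the projection $\Pi$ is always defined, and the output is dummy-proof and efficient.

Take $C_0=2000$, $t=\sqrt{2\ln(C_0s/\epsilon)}$ and $q=\lceil C_0t\sqrt s/\epsilon\rceil$. Let $W_0\subseteq W$ contain the players witnessed by their own $q$ samples. These events are independent across players. Put $U=T\setminus W$. Then

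$$\mathbb E\|\iota_U\|_2^2\le\sum_{i\in T}\iota_i^2(1-\iota_i)^q\le s/q^2.$$

Since $q\iota_i(1-\iota_i)^q\le\mathbb P(i\in W_0)$, independence also gives

$$\mathbb E\frac{\|\iota_U\|_1}{1+|W|}\le\sum_i\iota_i(1-\iota_i)^q\,\mathbb E\frac1{1+|W_0\setminus\{i\}|}\le\frac1q\,\mathbb E\sum_{i\in W_0}\frac1{|W_0|}\le\frac1q.$$

So with probability at least $0.92$, both $\|\iota_U\|_2\le5\sqrt s/q$ and $\|\iota_U\|_1\le25(1+|W|)/q$. Work on this event.

Lemma 6 with $h\propto\phi_U$ gives $\|\phi_U\|_2^2\le(25\epsilon/C_0)(\mathcal R+\|\phi_U\|_2^2)$. Hence $\|\phi_U\|_2^2\le50\epsilon\mathcal R/C_0$, which settles the case $W=\emptyset$.

If $W\ne\emptyset$, Lemma 6 with $h\propto\mathbf 1_U$ gives $\phi(U)^2\le410|W|\epsilon\mathcal R/C_0$. Therefore

$$\|\Pi\phi-\phi\|_2^2=\|\phi_U\|_2^2+\phi(U)^2/|W|\le\epsilon\mathcal R/4.$$

Projection is nonexpansive, so $\|\Pi\widetilde\phi-\phi\|_2\le\|\widetilde\phi-\phi\|_2+\|\Pi\phi-\phi\|_2$. This is at most $\sqrt{\epsilon\mathcal R}$ with probability at least $0.82$. ∎

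## E Proofs of Theorem 8 and Proposition 5

When $\Delta=0$, taking $U=[n]$ in (15) gives

$$\mathcal R\le\int_0^1\frac{\mathbb E_{(p)}[v^2]}{p(1-p)}\,dp.\tag{16}$$

*Proof of Theorem 8.* Let the estimator query at most $m$ coalitions, counting $\emptyset$.

*Step 1: payment requires a witness.* Suppose a query set contains no witness for $i$. Define $v'$ by giving both members of each pair $S,\,S\cup\{i\}$ the value of a queried member, or zero if neither was queried. Then $v'$ agrees with $v$ on the query set, and $i$ is a dummy of $v'$. Runs using this query set must therefore pay $i$ zero almost surely. There are finitely many query sets, so almost surely every paid player has a queried witness.

*Step 2: a random game.* Let $d=\lfloor(s-2)/3\rfloor$ and $\eta=C_1\epsilon\le1$. Choose uniformly at random two players $i_1,i_2$ and three $d$-sets $T_0,T_+,T_-$, all disjoint. Form a family $\mathcal G$ by including each subset of $T_0$ independently with probability $\eta$. Draw $\vartheta$ uniformly from $\{1,\dots,\lceil\sqrt d\rceil\}$, and set

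$$v(S)=\mathbb 1\{i_1\in S,\ i_2\notin S\}\;\mathbb 1\{S\cap T_0\in\mathcal G\}\;\mathbb 1\{|S\cap T_+|-|S\cap T_-|\ge\vartheta\}.$$

This game has at most $s$ non-dummies, and $\Delta=0$.

Let $g(p)=\mathbb E_{(p)}\mathbb 1\{S\cap T_0\in\mathcal G\}$. By (16), $\mathcal R\le\int_0^1g$, which has mean $\eta$. So $\mathcal R\le10\eta$ with probability at least $0.9$.

The integral $\int_{1/4}^{3/4}g$ has mean $\eta/2$ and variance at most $\eta(3/4)^d$. Since $s\ge C\log(1/\epsilon)$, it is at least $\eta/4$ with probability at least $0.9$. On that event, each $i\in T_+$ has

$$\phi_i=\int_0^1p(1-p)\,g(p)\,\mathbb P\big(\mathrm{Bin}(d-1,p)-\mathrm{Bin}(d,p)=\vartheta-1\big)\,dp\ \ge\ \frac{c_0\eta}{\sqrt d},$$

for a universal $c_0>0$. Here we use the local limit theorem for sums of independent Bernoulli variables: point probabilities differ from the matching normal density by $O(1/\text{variance})$ [Pitman, 1997]. For $p\in[1/4,3/4]$, the variance is $\Theta(d)$ and $\vartheta-1$ is within $O(\sqrt d)$ of the mean.

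*Step 3: few witnesses are queried.* Any $m$ vertices of the hypercube span at most $\frac m2\log_2m$ edges [Hart, 1976]. The queries are independent of the game. A fixed edge is a witness for a member of $T_+$ with probability at most $\frac dn\cdot\eta\cdot\frac1{\sqrt d}$, because only one value of $\vartheta$ makes it pivotal.

Suppose $m\log_2m\le n\sqrt d/(10\eta)$. The expected number of witnessed members of $T_+$ is then at most $d/20$. With probability at least $0.9$, half of $T_+$ is paid zero. Altogether, with probability at least $0.7$,

$$\|\widehat\phi-\phi\|_2^2\ge c_0^2\eta^2/2>10\epsilon\eta\ge\epsilon\mathcal R,$$

provided $C_1>20/c_0^2$. This contradicts accuracy. Hence $m\log_2m=\Omega(n\sqrt s/\epsilon)$, which gives the theorem. ∎

*Proof of Proposition 5.* Let $d=\lfloor s/3\rfloor$. Fix a $d$-set $T_0$ and $d$ further disjoint pairs $(i_j,i_j')$, and let $T_1$ contain all $3d$ of these players. Put $\chi(S)=\mathbb 1\{d/4\le|S\cap T_0|\le3d/4\}$ and $\alpha^2=C_2\epsilon/d\le1/d$. Draw independent uniform signs $\omega_j$, and independent standard Gaussians $\zeta(A)$ for $A\subseteq T_1$. Define

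$$v(S)=\chi(S)\Big(\alpha\sum_j\omega_j\big(\mathbb 1\{i_j\in S\}-\mathbb 1\{i_j'\in S\}\big)+\zeta(S\cap T_1)\Big).$$

By (16), $\mathbb E\mathcal R\le2\sum_{d/4\le a\le3d/4}\frac d{a(d-a)}=O(1)$.

The signed part of the game gives $i_j$ the Shapley value $\alpha\omega_j\chi_0$, where $\chi_0=\int_0^1\mathbb E_{(p)}\chi\,dp\ge1/3$. By (1), the Shapley vector of the Gaussian part has expected squared norm at most

$$\sum_{d/4\le a\le11d/4}\frac{3d}{a(3d-a)}\binom{3d}a^{-1}=O(2^{-d/4})\le\epsilon.$$

Changing one sign shifts the mean of each answer by at most $2\alpha$. For $m$ adaptive queries, the chain rule bounds the Kullback–Leibler divergence between the two transcripts by $2\alpha^2m$.

Suppose $m\le1/(100\alpha^2)$. By Pinsker's inequality, the sign of $\widehat\phi_{i_j}$ differs from $\omega_j$ with probability at least $0.45$. So at least $d/10$ signs are wrong with probability at least $0.38$. By Markov's inequality, with probability at least $0.9$ we have $\mathcal R=O(1)$ and the Gaussian part has Shapley norm $O(\sqrt\epsilon)$.

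With probability at least $0.28$, therefore,

$$\|\widehat\phi-\phi\|_2\ge\sqrt{C_2\epsilon/90}-O(\sqrt\epsilon)>\sqrt{\epsilon\mathcal R}$$

for a large enough constant $C_2$. An accurate estimator must thus have $m>1/(100\alpha^2)=\Omega(s/\epsilon)$. ∎
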